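# The distance from fiducial covariance estimation to Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shi, Hannig, Lai and Lee estimate a covariance matrix $\Sigma=AA^T$ through the generalized fiducial distribution of a sparse matrix $A$. We determine how closely a Bayesian, free to choose any prior, can reproduce this distribution. Exact agreement is possible if and only if the free entries of $A$ form a transitive relation. For every other pattern, under the $l_2$ Jacobian, the average total variation distance to the nearest posterior has exact order $n^{-1}$ or $n^{-1/2}$. The first order occurs precisely when columns in the same strongly connected component have equally many free entries. For block diagonal models we find the order of the distance uniformly in the dimension $p$. With identical blocks of these two kinds, the fiducial distribution becomes singular to every posterior exactly when $p/n^2\to\infty$ and $p/n\to\infty$, respectively. One explicit prior attains all the rates, and identifiability of $A$ is not required.

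## 1 Introduction

Fiducial inference assigns a distribution to a parameter without asking for a prior. Shi, Hannig, Lai and Lee [16] applied it to covariance estimation through the equation $Y=AZ$, where $Z$ is standard normal and some entries of the covariate matrix $A$ are fixed at zero. They close by contrasting their method with Bayesian inference. Yet in the two cases they solve in closed form, the full model and the clique model, the generalized fiducial distribution (GFD) is a posterior under an improper prior. For other patterns their Jacobian entangles the data with the parameter. We ask whether some prior could still have given the same answer and, if not, by how much the best prior misses.

The answer can be read off the pattern. Draw an arrow $i\to j$ when $A_{ij}$ is free. Call the pattern *balanced* if any two columns that can be reached from each other have the same number of free entries. Under the $l_2$ Jacobian there are three cases.

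| Pattern | Distance to the nearest posterior | With $k$ independent blocks |
|---|---|---|
| transitive | $0$ | $0$ |
| balanced, not transitive | $\asymp 1/n$ | $\asymp\min(1,\sqrt k/n)$ |
| not balanced | $\asymp 1/\sqrt n$ | $\asymp\min(1,\sqrt{k/n})$ |

The distance is total variation, averaged over the data and over an arbitrarily small fixed neighborhood of true values. The lower bounds allow priors that are improper, discontinuous, dependent on $n$ and on the neighborhood, and dependent across blocks. The characterization of exact agreement also holds for the GFD of $\Sigma$, for every pattern. The rates carry over to $\Sigma$ when $A$ is identifiable, as is assumed in the consistency theorem of [16].

Section 2 reviews earlier work and recalls the GFD. Section 3 characterizes exact agreement. Section 4 gives the distance in fixed dimension, and Section 5 lets the dimension grow. Section 6 contains examples and Section 7 a short discussion. All proofs are in the appendix.

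## 2 Generalized fiducial inference

### 2.1 Brief background

Lindley [11] showed that a smooth one-dimensional fiducial distribution is a posterior only in transformed location models. In group models the fiducial distribution is the posterior under right Haar measure, by a result of Fraser [7] that Taraldsen and Lindqvist [19] extended. Veronese and Melilli [20] treat exponential families through a conditional construction. The GFD is reviewed in [9], and Liu, Hannig and Murph [12] compare its geometry with that of a posterior. Its Jacobian acts as a data-dependent prior, much like those of Fraser, Reid, Marras and Yi [8].

The closest asymptotic results are the fiducial Bernstein–von Mises theorems [17, 16, 4]. In regular identifiable models of fixed dimension, they imply that the GFD merges with posteriors from smooth priors. They give neither a rate nor a lower bound. The higher order expansions of Pal Majumder and Hannig [13] concern the coverage of a scalar parameter. We know of no earlier matching bounds for the distance from a GFD to the class of all posteriors.

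Our proofs borrow several ideas. The factorization criterion for compatible conditional distributions is due to Arnold and Press [3]; see [2, 15] for measures of incompatibility. That a prior may fail to exist because a one-form is not closed is familiar from information geometry [18]. Our problem in growing dimension resembles the repeated odd cycle game, whose square-root law comes from Feige, Kindler and O'Donnell [6], Raz [14], and Dinur and Steurer [5]. The device of repeating one random step in Lemma 5.1 follows the subadditivity argument of Kindler and O'Donnell [10].

### 2.2 Generalized fiducial distribution

A model is a set $\mathcal M\subset\{1,\dots,p\}^2$ of $d$ free positions. Let $\mathbb V$ be the space of matrices supported on $\mathcal M$, with Lebesgue measure $dA$, and let $\Theta$ be its invertible elements. If $\Theta$ is not empty, a permutation of columns makes the diagonal free without changing $\Sigma$ or the Jacobians below. We therefore assume that $\mathcal M$ contains the diagonal. Put
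$$R_i=\{j:(i,j)\in\mathcal M\},\qquad m_j=\#\{i:(i,j)\in\mathcal M\}.$$
We write $X_{R,T}$ for a submatrix, $X_R$ for $X_{R,R}$, and $\|X\|$ for the Frobenius norm.

The data $\mathbf y=(y_1,\dots,y_n)$ are a sample from $N(0,AA^T)$, with likelihood $f(\mathbf y,A)$. Set
$$S=\frac1n\sum_{l=1}^n y_ly_l^T,\qquad W=A^{-1}SA^{-T},$$
and let $U_i$ be the $n\times|R_i|$ matrix with rows $(A^{-1}y_l)_{R_i}^T$. The GFD of [16, Section 3.3] has density $r(A|\mathbf y)\propto J(\mathbf y,A)f(\mathbf y,A)$ on $\Theta$. Under the $l_2$-norm,
$$J(\mathbf y,A)=\prod_{i=1}^p\det(U_i^TU_i/n)^{1/2}=h(W),\qquad h(W):=\prod_{i=1}^p(\det W_{R_i})^{1/2}.\tag{2.1}$$
Under the $l_\infty$-norm, the $i$th factor is instead the average absolute value of the maximal minors of $U_i$.

A *prior* is any $\sigma$-finite Borel measure $\Pi$. Its posterior $\Pi(\cdot|\mathbf y)$ is defined when $0<\int f\,d\Pi<\infty$. Total variation distance, written $\mathrm{TV}$, takes values in $[0,1]$, and we set it to $1$ when the posterior is undefined.

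## 3 Exact agreement with a posterior

Regard $\mathcal M$ as a directed graph. By a *component* we mean a strongly connected component.

**Definition 3.1.** The model $\mathcal M$ is *transitive* if $(i,j),(j,l)\in\mathcal M$ implies $(i,l)\in\mathcal M$. It is *balanced* if $m_j$ is constant on each component.

A transitive model is balanced, since its columns within one component have the same free positions. The transitive models are those for which $\Theta$ is a group, and they give the lattice conditional independence models of Andersson and Perlman [1].

Let $\bar m_K$ be the average of $m_j$ over a component $K$, and define the prior density
$$\pi_{\mathcal M}(A)=\prod_K|\det A_K|^{-\bar m_K}.\tag{3.1}$$
Order the components so that $A$ is block lower triangular. Write $<K$ for the union of those preceding $K$, and $\le K$ when $K$ is included. Then $(\det A_K)^2=\det\Sigma_{\le K}/\det\Sigma_{<K}$, so $\pi_{\mathcal M}$ is a function of $\Sigma$.

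**Proposition 3.1.** *If $n\ge d+2$ and $S$ is positive definite, both GFDs and the posterior under $\pi_{\mathcal M}$ are proper.*

**Theorem 3.1** (Exact agreement). *Fix $n\ge d+2$ and either norm. The following are equivalent.*

*(a) $\mathcal M$ is transitive.*

*(b) For some prior on $\Theta$, the GFD of $A$ equals the posterior for almost every $\mathbf y$.*

*(c) For some prior on the positive definite matrices, the GFD of $\Sigma$ equals the posterior for almost every $\mathbf y$.*

*When they hold, (b) holds with the prior $\pi_{\mathcal M}$.*

That (a) implies (b) is what the group theory of [7, 19] leads one to expect. The new part is the converse, in particular from (c). Averaging over the many matrices $A$ that share a covariance never restores agreement.

## 4 Distance to the nearest posterior

From now on we use the $l_2$-norm, which is the one implemented in [16]. As there, $\mathbf d(\Sigma,\Sigma')$ is the FM-distance, the Euclidean norm of the vector of log-eigenvalues of $\Sigma^{-1}\Sigma'$. Fix any $A_0\in\Theta$ and $\delta>0$, and let
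$$B=B(A_0,\delta)=\{A\in\Theta:\mathbf d(AA^T,A_0A_0^T)\le\delta\}.$$
This set is compact and has nonempty interior.

**Definition 4.1.** The distance to the nearest posterior is
$$\Delta_n=\inf_\Pi\frac1{|B|}\int_B\mathbb E_A\,\mathrm{TV}\{r(\cdot|\mathbf Y),\Pi(\cdot|\mathbf Y)\}\,dA.\tag{4.1}$$

Set $\varepsilon_n(\mathcal M)=0$ for transitive models, $n^{-1}$ for the other balanced models, and $n^{-1/2}$ for unbalanced models. The letters $c,C$ denote positive constants that may depend on $\mathcal M$ and $B$ and may change from line to line.

Three propositions lead to the theorem. Let $F(S,A)=\log h(W)$. Agreement with a posterior requires $F$ to be a function of $S$ plus a function of $A$. The first proposition identifies two obstructions.

**Proposition 4.1.**

*(i) If $\mathcal M$ is not transitive, the mixed derivative $\partial_S\partial_AF$ is nonzero at $(AA^T,A)$ for almost every $A$.*

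*(ii) Define a one-form on $\Theta$ by $\omega_A=\partial_AF(S,A)|_{S=AA^T}$. Then*
$$\omega_A(X)=-\sum_jm_j(A^{-1}X)_{jj},\qquad X\in\mathbb V.\tag{4.2}$$
*If $\mathcal M$ is not balanced, the exterior derivative $\mathrm d\omega$ is nonzero almost everywhere.*

One can think of $\omega$ as the gradient that the logarithm of an imitating prior ought to have. In an unbalanced model no function has this gradient.

Let $Q_n$ be the law of $(S,A)$ when the true value is uniform on $B$, the data are generated from it, and $A$ is drawn from the GFD.

**Proposition 4.2.** *Let $\mathcal H^2(S)=\int\{r(A|\mathbf y)^{1/2}-\pi_{\mathcal M}(A|\mathbf y)^{1/2}\}^2dA$. For all large $n$,*
$$\mathbb E_{Q_n}\mathcal H^2\le C\varepsilon_n(\mathcal M)^2.$$

For the lower bound we need a quantity from which every prior cancels. A *cycle* of even length $N$ consists of a parameter $A^{(x)}$ for each even $x\in\mathbb Z_N$ and a positive definite $S^{(x)}$ for each odd $x$. Its *edges* are the $N$ pairs $(S^{(x)},A^{(x\pm1)})$, and its *circulation* is
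$$H=\sum_{x\text{ odd}}\{F(S^{(x)},A^{(x+1)})-F(S^{(x)},A^{(x-1)})\}.$$
Adding a function of $S$ or of $A$ to $F$ leaves $H$ unchanged. Any additive approximation to $F$ therefore errs by at least $|H|/N$ on an average edge.

**Proposition 4.3.** *Suppose $\mathcal M$ is not transitive. There is $\alpha\in(0,1)$ such that, for all large $n$, one can find a power of two $N\ge4$, a number $\eta\in(0,\pi/4]$ and a random cycle of length $N$ with the following properties.*

*(i) Always $\eta\le|H|\le2\eta$, and $\eta/N\ge c\,\varepsilon_n(\mathcal M)$.*

*(ii) The law $Q_n'$ of a uniformly chosen edge of the random cycle satisfies $Q_n\ge\alpha Q_n'$.*

**Theorem 4.1** (Trichotomy). *For every $\mathcal M$, $A_0$ and $\delta$, and all large $n$,*
$$c\,\varepsilon_n(\mathcal M)\le\Delta_n\le C\varepsilon_n(\mathcal M).$$
*The prior $\pi_{\mathcal M}$ achieves the upper bound.*

## 5 Models of growing dimension

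### 5.1 Results for sparse cliques

We now allow many cliques, each with its own pattern. Fix a finite list of pairs, each consisting of a model and a neighborhood as in Section 4. Let $A$ be block diagonal with $k$ blocks, and assign to block $j$ a pair $(\mathcal M_j,B_j)$ from the list. Define $\Delta_n$ by (4.1) with $B=B_1\times\dots\times B_k$. The likelihood and the GFD involve only the diagonal blocks of $S$, so $p$ may exceed $n$.

The GFD is a product over blocks, but the competing prior need not be. The next lemma limits what dependence can achieve.

**Lemma 5.1.** *Take $k$ cycles of the same length $N\ge4$, a power of two, with circulations $H_1,\dots,H_k$. Independently draw a uniform edge $(S_j,A_j)$ from each. For arbitrary real functions $u,v$, put*
$$\Lambda=u(A_1,\dots,A_k)+v(S_1,\dots,S_k)-\sum_jF(S_j,A_j).$$
*If $|\tau H_j|\le\pi$ for all $j$ and $t\in\{1,2,4,\dots,N/2\}$, then*
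$$|\mathbb Ee^{\mathrm i\tau\Lambda}|\le\prod_j\cos\frac{\tau H_j}N,\qquad t\,\mathbb E|e^{\mathrm i\tau\Lambda}-1|\ge1-\prod_j\cos\frac{t\tau H_j}N.$$

Let $k_u$ be the number of unbalanced blocks and $k_b$ the number of balanced blocks that are not transitive. Put
$$\zeta^2=\sum_j\varepsilon_n(\mathcal M_j)^2=\frac{k_u}n+\frac{k_b}{n^2}.$$

**Theorem 5.1.** *There are $c,C,n_0$, depending only on the list, such that for all $n\ge n_0$ and all $k$,*
$$c\min(1,\zeta)\le\Delta_n\le C\min(1,\zeta).\tag{5.1}$$
*The prior $\pi_{\mathcal M}$ achieves the upper bound. If $\zeta>0$, then also*
$$\tfrac12e^{-C\zeta^2}\le1-\Delta_n\le C\,\frac{\log(2+\zeta)}\zeta.\tag{5.2}$$
*In particular, $\Delta_n\to0$ if and only if $\zeta\to0$, and $\Delta_n\to1$ if and only if $\zeta\to\infty$.*

### 5.2 Results for the covariance matrix

Call a model *identifiable* if, outside a null subset of $\Theta$, the product $AA^T$ determines $A$ up to the signs of its columns. Define $\Delta_n^\Sigma$ as in (4.1), using the GFD of $\Sigma$ and priors on block diagonal positive definite matrices.

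**Corollary 5.1.** *If every block is transitive or identifiable, Theorems 4.1 and 5.1 hold for $\Delta_n^\Sigma$.*

## 6 Examples

### 6.1 Three variables

Consider the patterns
$$\begin{pmatrix}*&0&0\\ *&*&0\\ *&*&*\end{pmatrix},\qquad\begin{pmatrix}*&0&0\\ *&*&0\\ 0&*&*\end{pmatrix},\qquad\begin{pmatrix}*&*&0\\ *&*&0\\ *&0&*\end{pmatrix}.$$
The first is transitive. The second is balanced but not transitive. The third has the component $\{1,2\}$ with $m_1=3$ and $m_2=2$, so it is unbalanced.

The first two are identifiable by uniqueness of the Cholesky factor. A matrix of the third kind arises from the Cholesky factor by an orthogonal change of its first two columns that makes entry $(3,2)$ vanish. Such a change always exists, and it is unique up to signs when $A_{31}\ne0$. Hence the three orders of $\Delta_n^\Sigma$ are $0$, $n^{-1}$ and $n^{-1/2}$. The first and third patterns both describe all $3\times3$ covariance matrices, so the order depends on the data generating equation and not only on the statistical model.

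### 6.2 Triangular and banded models

Every triangular model is balanced and identifiable. Its GFD is within $O(n^{-1})$ of the posterior under $\prod_j|A_{jj}|^{-m_j}$. A model with exactly $m$ free entries in every column is also balanced, and the prior is $|\det A|^{-m}$.

A tridiagonal model with $p\ge3$ has one component and column counts $2,3,\dots,3,2$, so $\Delta_n\asymp n^{-1/2}$. For $p\ge4$, freeing the two corner entries lowers the order to $n^{-1}$.

## 7 Discussion

The difference between fiducial and Bayesian covariance estimation has two sources. A failure of transitivity produces a local interaction of size $1/n$ between data and parameter. Unequal column counts within a component produce a circulation around loops of fixed size. The sample resolves such a loop into about $\sqrt n$ steps, which gives a cost of $1/\sqrt n$. Both effects accumulate over blocks, until the GFD and any given posterior live on nearly disjoint sets.

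The results have four limits. (1) The rates concern the $l_2$ Jacobian; for the $l_\infty$ Jacobian we have only settled exact agreement. (2) The upper bounds are averages over the true value, although the lower bounds also apply to the worst case over $B$. (3) Without identifiability, the rates for $A$ give only upper bounds for $\Sigma$. (4) In growing dimension the blocks have bounded size, and large connected patterns remain open.

## 8 Appendix

### 8.1 Proof of Proposition 3.1

Let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $W$, and define
$$\ell(W)=\prod_i(\lambda_ie^{1-\lambda_i})^{1/2},\qquad h_*(W)=\prod_K\Big(\frac{\det W_{\le K}}{\det W_{<K}}\Big)^{\bar m_K/2}.$$
As a function of $A$, the likelihood is proportional to $\ell(W)^n$. Block triangularity gives $\det W_{\le K}=\det S_{\le K}/(\det A_{\le K})^2$, so $h_*(W)=h_*(S)\pi_{\mathcal M}(A)$. The $l_2$ GFD and the posterior are thus proportional to $h\ell^n$ and $h_*\ell^n$.

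By Fischer's inequality, $\det W_{\le K}/\det W_{<K}\le\det W_K$. Since $\sum_i|R_i|=\sum_K|K|\bar m_K=d$, we have
$$\max(h,h_*)\le(\operatorname{tr}W)^{d/2},\qquad\text{and hence}\qquad\max(h,h_*)\,\ell\le C.\tag{8.1}$$
Each factor of $\ell$ is at most one, and $\operatorname{tr}S\ge\lambda_{\min}(W)\|A\|^2$. Therefore $\ell\le\min\{1,(e\operatorname{tr}S)^{1/2}/\|A\|\}$, and
$$\int_\Theta\ell^{d+1}dA\le C(\operatorname{tr}S)^{d/2}.\tag{8.2}$$
These two displays give propriety for $n\ge d+2$. By the Cauchy–Binet formula, the $l_\infty$ Jacobian is positive and at most a constant, depending on $n$, times the $l_2$ Jacobian. ∎

### 8.2 Proof of Theorem 3.1

*(a) implies (b).* Transitivity says that $A_{R_i,R_i^c}=0$ for every $i$ and every $A\in\Theta$. Hence $(A^{-1}y)_{R_i}=(A_{R_i})^{-1}y_{R_i}$. Under either norm, the $i$th factor of $J$ is then a function of the data times $|\det A_{R_i}|^{-1}$. Each $R_i$ is a union of components, and a component $K$ lies in exactly $\bar m_K$ of these sets. So $J$ is a function of the data times $\pi_{\mathcal M}(A)$.

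*(b) implies (c).* Take the image of the prior under $A\mapsto AA^T$. It is $\sigma$-finite because the likelihood is a positive function of $\Sigma$ with finite integral for some $\mathbf y$.

*(c) implies (a).* Dividing both distributions by the likelihood shows that, for almost every $\mathbf y$, there is $b(\mathbf y)\in(0,\infty)$ with
$$\int_{\{A:AA^T\in\mathcal K\}}J(\mathbf y,A)\,dA=b(\mathbf y)\Pi(\mathcal K)\tag{8.3}$$
for every compact set $\mathcal K$ of positive definite matrices.

Let $B=B(I,1)$ and $G(\mathbf y)=\int_BJ(\mathbf y,A)\,dA$. This is a continuous function of $\mathbf y$. Let $D$ be diagonal with distinct primes on its diagonal, so that the numbers $\det D_T$, $T\subset\{1,\dots,p\}$, are distinct. The linear map $A\mapsto DA$ preserves $\Theta$, and $J(D\mathbf y,A)=J(\mathbf y,D^{-1}A)$. Thus $G(D\mathbf y)$ is a constant multiple of $\int_{D^{-1}B}J(\mathbf y,A)\,dA$.

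Both $B$ and $D^{-1}B$ are sets of the kind in (8.3). Hence $G(D\mathbf y)=\chi G(\mathbf y)$ for a constant $\chi>0$ and almost every $\mathbf y$. By continuity this holds for all $\mathbf y$, and so
$$G(D\mathbf y)\,G(D^{-1}\mathbf y)=G(\mathbf y)^2.\tag{8.4}$$

Take $\mathbf y=(e_1,\dots,e_p,0,\dots,0)$, where the $e_j$ are the coordinate vectors. Let $q=2$ for the $l_2$-norm and $q=1$ for the $l_\infty$-norm. For $t=-1,0,1$, up to a factor depending on neither $t$ nor $A$,
$$J(D^t\mathbf y,A)=\prod_i\Big\{\sum_{|T|=|R_i|}|\det(A^{-1})_{R_i,T}|^q(\det D_T)^{tq}\Big\}^{1/q}.$$
Each sum is positive. The Cauchy–Schwarz inequality gives
$$J(\mathbf y,A)^2\le J(D\mathbf y,A)\,J(D^{-1}\mathbf y,A),\tag{8.5}$$
with equality only if every sum has a single nonzero term. By Cauchy–Schwarz again and (8.4),
$$G(\mathbf y)\le\int_B\{J(D\mathbf y,A)J(D^{-1}\mathbf y,A)\}^{1/2}dA\le G(\mathbf y).$$
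So (8.5) is an equality for almost every $A\in B$.

Choose such an $A$ for which all free entries, and all principal minors of $A^{-1}$, are nonzero. These conditions exclude only a null set. The single nonzero term is then $T=R_i$, and Cramer's rule gives $(A^{-1})_{R_i,R_i^c}=0$. Inverting this block triangular matrix gives $A_{R_i,R_i^c}=0$ for every $i$. As all free entries are nonzero, $\mathcal M$ is transitive. ∎

### 8.3 Proof of Proposition 4.1

For $X\in\mathbb V$ put $M=A^{-1}X$. The derivative of $W$ in the direction $X$ is $-MW-WM^T$. Therefore
$$\partial_AF[X]=-\sum_i\operatorname{tr}\{(MW)_{R_i}W_{R_i}^{-1}\}=-\sum_jm_jM_{jj}-\sum_i\operatorname{tr}\{M_{R_i,R_i^c}W_{R_i^c,R_i}W_{R_i}^{-1}\},\tag{8.6}$$
where $W_{R_i}^{-1}$ is the inverse of the submatrix. At $W=I$ this is (4.2).

(i) Put $S=A(I+tE)A^T$ with $E$ symmetric. The derivative of (8.6) at $t=0$ is
$$-\sum_{j,l}m_{jl}M_{jl}E_{lj},\qquad m_{jl}=\#\{i:j\in R_i,\ l\notin R_i\}.$$
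Choose $(i,j),(j,l)\in\mathcal M$ with $(i,l)\notin\mathcal M$. Then $j\ne l$ and $m_{jl}\ge1$. For $X=e_je_l^T$ and $E=e_je_l^T+e_le_j^T$ we have $M_{lj}=0$, and the derivative equals $-m_{jl}(A^{-1})_{jj}$. This rational function is nonzero at $A=I$, hence almost everywhere.

(ii) Differentiating (4.2) gives
$$\mathrm d\omega(e_je_j^T,e_le_l^T)=(m_l-m_j)(A^{-1})_{jl}(A^{-1})_{lj}.$$
Choose $j,l$ in one component with $m_j\ne m_l$. Let $P$ be the adjacency matrix of $\mathcal M$. At $A=I-tP$ with small $t>0$, the Neumann series shows that both entries of $A^{-1}$ are positive. So this rational function is also nonzero almost everywhere. ∎

### 8.4 Proof of Proposition 4.2

Let $s=p(p+1)/2$. The Wishart density of $S$ is
$$w_n(S|A)=\kappa_n\ell(W)^n(\det S)^{-(p+1)/2},\qquad\kappa_n=\frac{(n/(2e))^{np/2}}{\Gamma_p(n/2)}\asymp n^{s/2},\tag{8.7}$$
where the last step is Stirling's formula. Define
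$$\bar w(S)=\frac1{|B|}\int_Bw_n(S|A)\,dA,\qquad z(S)=\int_\Theta h(W)w_n(S|A)\,dA.$$
Then $Q_n$ has density $\bar w(S)h(W)w_n(S|A)/z(S)$.

When $A$ is the true value, $W$ is distributed as $W_n=n^{-1}\sum_lZ_lZ_l^T$. For each fixed $t>0$ we have $\mathbb E\|W_n-I\|^t=O(n^{-t/2})$. Also $\mathbb E(\operatorname{tr}W_n^{-1})^t=O(1)$ as $n\to\infty$, because each diagonal entry of $W_n^{-1}$ has the law of $n/\chi^2_{n-p+1}$.

The transitive case follows from Theorem 3.1. Otherwise write $\varepsilon_n(\mathcal M)^2=n^{-q}$, with $q=2$ if $\mathcal M$ is balanced and $q=1$ if not. As $E\to0$,
$$\log h(I+E)-\log h_*(I+E)=\frac12\sum_K\sum_{j\in K}(m_j-\bar m_K)E_{jj}+O(\|E\|^2).$$
The linear term vanishes in a balanced model. Using this expansion near $I$ and (8.1) elsewhere, we obtain
$$\psi(W):=\big(\sqrt{h(W)}-\sqrt{h_*(W)}\big)^2\le C\big(\|W-I\|^{2q}+\|W-I\|^{2q+d}\big).\tag{8.8}$$

Nonzero vectors in a normed space satisfy $\big\|u/\|u\|-v/\|v\|\big\|\le2\|u-v\|/\|u\|$. Applied to $\sqrt{hw_n}$ and $\sqrt{h_*w_n}$ in $L^2(\Theta)$, this gives
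$$\mathcal H^2(S)\le\frac4{z(S)}\int_\Theta\psi(W)w_n(S|A)\,dA.$$
Let $\mathcal K=\{S:\mathbf d(S,A_0A_0^T)\le2\delta\}$. Since $h(W)\ge c$ on the compact set $\mathcal K\times B$, we have $\bar w\le Cz$ on $\mathcal K$. Consequently
$$\int_{\mathcal K}\mathcal H^2\bar w\,dS\le C\int_\Theta\mathbb E\big[\psi(W_n)\mathbf 1\{AW_nA^T\in\mathcal K\}\big]dA\le C\,\mathbb E\big[\psi(W_n)(\operatorname{tr}W_n^{-1})^{d/2}\big].$$
The last step holds because $AW_nA^T\in\mathcal K$ forces $\|A\|^2\le C\operatorname{tr}W_n^{-1}$. By Cauchy–Schwarz and (8.8), the right side is $O(n^{-q})$.

Finally, if the true value lies in $B$ and $S\notin\mathcal K$, then $\mathbf d(W_n,I)>\delta$. This has probability $O(n^{-2})$ by the fourth moment bound, and $\mathcal H^2\le2$. ∎

### 8.5 Proof of Proposition 4.3

*Step 1: the density of $Q_n$.* Let $B'=B(A_0,\delta/2)$. For a fixed $L$, put
$$\mathcal T_n=\{(S,A):A\in B',\ \|S-AA^T\|\le L/\sqrt n\}.$$
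We claim that for large $n$ the density of $Q_n$ is at least $cn^{s/2}$ on $\mathcal T_n$.

Let $(S,A)\in\mathcal T_n$, and write $W'=A'^{-1}SA'^{-T}$. If $A'\in\mathbb V$ and $\|A'-A\|\le n^{-1/2}$, then $A'\in B$ and $\|W'-I\|\le C/\sqrt n$. Since $\log\ell(I+E)=O(\|E\|^2)$, we get $\ell(W')^n\ge c$. Hence
$$\int_B\ell(W')^ndA'\ge cn^{-d/2}.$$
If $A'\notin B$, then $\mathbf d(W',I)\ge\delta/4$, so $\ell(W')\le\beta$ for a constant $\beta<1$. By (8.1) and (8.2),
$$\int_\Theta h(W')\ell(W')^ndA'\le C\int_B\ell(W')^ndA'+C\beta^{n-d-2}\le C\int_B\ell(W')^ndA'.$$
Thus $z(S)\le C\bar w(S)$, and the claim follows from (8.7).

*Step 2: randomization.* Let $A_*$ be an interior point of $B'$, to be chosen below. Let $X$ be uniform on a small fixed ball in $\mathbb V$ about $A_*$. Independently, let $E$ be uniform on the unit ball of symmetric matrices. In both constructions below, every edge lies in $\mathcal T_n$ for a suitable fixed $L$ and has the form
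$$(S,A)=\big(g(X)+E/\sqrt n,\ X+V\big),$$
with a nonrandom function $g$ and a nonrandom $V\in\mathbb V$. Such a pair has density at most $Cn^{s/2}$. Step 1 then gives property (ii).

*Step 3: balanced models.* By Proposition 4.1(i), choose $A_*$ and directions $E_0,X_0$ with
$$|\partial_S\partial_AF[E_0,X_0]|=\tfrac32\eta_0>0\quad\text{at }(A_*A_*^T,A_*).$$
Take $N=4$ and
$$A^{(0)}=X,\quad A^{(2)}=X+\frac{X_0}{\sqrt n},\quad S^{(3)}=XX^T+\frac E{\sqrt n},\quad S^{(1)}=S^{(3)}+\frac{E_0}{\sqrt n}.$$
Then $nH$ is the average of $\partial_S\partial_AF[E_0,X_0]$ over the rectangle whose corners are the four edges. If the ball is small and $n$ is large, $\eta_0\le n|H|\le2\eta_0$. Property (i) holds with $\eta=\eta_0/n$.

*Step 4: unbalanced models.* By Proposition 4.1(ii), choose $A_*$ where $\mathrm d\omega\ne0$. By Stokes' theorem there is an arbitrarily small circle $\gamma:[0,1]\to\mathbb V$ about the origin, traversed at constant speed, with
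$$\Big|\oint_{A_*+\gamma}\omega\Big|=\tfrac32\eta,\qquad0<\eta\le\pi/4.$$
Fix such a circle with $A_*+\gamma$ in the interior of $B'$. Take the ball in Step 2 so small that always $X+\gamma\subset B'$ and $|\oint_{X+\gamma}\omega|\in[5\eta/4,7\eta/4]$.

Let $N$ be the power of two in $[\sqrt n,2\sqrt n)$, and put $P_x=X+\gamma(x/N)$. Set $A^{(x)}=P_x$ for even $x$ and $S^{(x)}=P_xP_x^T+E/\sqrt n$ for odd $x$. The $x$th term of $H$ is the integral of $\partial_AF(S^{(x)},A)$ along the arc from $P_{x-1}$ to $P_{x+1}$. On this arc $\|S^{(x)}-AA^T\|\le C/\sqrt n$, so the integrand differs from $\omega_A$ by $O(n^{-1/2})$. The arcs have bounded total length, so uniformly
$$H=\oint_{X+\gamma}\omega+O(n^{-1/2}).$$
This gives property (i). ∎

### 8.6 Proof of Lemma 5.1

On cycle $j$, give the step from $x$ to $x+1$ the weight $F(S_j^{(x)},A_j^{(x+1)})$ if $x$ is odd and $-F(S_j^{(x+1)},A_j^{(x)})$ if $x$ is even. The weights sum to $H_j$. After subtracting $H_j/N$ from each, they are the increments of a function $\phi_j$ on $\mathbb Z_N$. Hence, for odd $x$ and $\xi=\pm1$,
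$$F(S_j^{(x)},A_j^{(x+\xi)})=\xi H_j/N+\phi_j(x+\xi)-\phi_j(x).$$

Let $\mathcal O,\mathcal E\subset\mathbb Z_N^k$ be the sets of points with all coordinates odd and all coordinates even. Regard $v$ as a function on $\mathcal O$ and $u$ as a function on $\mathcal E$. Define $g=u-\sum_j\phi_j$ on $\mathcal E$ and $g=-v-\sum_j\phi_j$ on $\mathcal O$. For $x\in\mathcal O\cup\mathcal E$ and $\xi\in\{\pm1\}^k$, put
$$\Lambda_t(x,\xi)=g(x+t\xi)-g(x)-\frac tN\sum_j\xi_jH_j.$$
Then $\Lambda=\Lambda_1(x,\xi)$, with $x$ uniform on $\mathcal O$ and $\xi$ uniform and independent of $x$.

Since $\Lambda_1(x+\xi,-\xi)=-\Lambda_1(x,\xi)$, the law of $|e^{\mathrm i\tau\Lambda_1}-1|$ is the same when $x$ is uniform on $\mathcal E$. Moreover,
$$\Lambda_t(x,\xi)=\sum_{l=0}^{t-1}\Lambda_1(x+l\xi,\xi),$$
and given $\xi$, each $x+l\xi$ is uniform on $\mathcal O$ or on $\mathcal E$. The triangle inequality gives
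$$t\,\mathbb E|e^{\mathrm i\tau\Lambda}-1|\ge\mathbb E|e^{\mathrm i\tau\Lambda_t}-1|\ge1-|\mathbb Ee^{\mathrm i\tau\Lambda_t}|.$$
Both assertions will follow once we show that $|\mathbb Ee^{\mathrm i\tau\Lambda_t}|\le\prod_j\cos(t\tau H_j/N)$.

Define an operator on $\ell^2(\mathbb Z_N)$ by
$$(T_j\varphi)(x)=\tfrac12\sum_{\xi=\pm1}e^{-\mathrm i\tau t\xi H_j/N}\varphi(x+t\xi).$$
Then $\mathbb Ee^{\mathrm i\tau\Lambda_t}=\langle(T_1\otimes\dots\otimes T_k)\varphi_2,\varphi_1\rangle$ for two unit vectors. Here $\varphi_1$ is $|\mathcal O|^{-1/2}e^{\mathrm i\tau g}$ on $\mathcal O$ and zero elsewhere, and $\varphi_2$ is defined likewise on whichever of $\mathcal O,\mathcal E$ contains $x+t\xi$.

The characters of $\mathbb Z_N$ diagonalize $T_j$, with eigenvalues $\cos\{t(2\pi l-\tau H_j)/N\}$. Now $\pi$ is an integer multiple of $2\pi t/N$, and $|\tau H_j|\le\pi$. So each of these angles is at distance at least $t|\tau H_j|/N$ from $\pi\mathbb Z$, and $t|\tau H_j|/N\le\pi/2$. The operator norm of $T_j$ is therefore at most $\cos(t\tau H_j/N)$. Operator norms multiply under tensor products, which completes the proof. ∎

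### 8.7 Proof of Theorems 4.1 and 5.1

Theorem 4.1 is the case $k=1$. Write $S=(S_1,\dots,S_k)$ and $A=(A_1,\dots,A_k)$ for the diagonal blocks, and let $Q$ be the product of their laws $Q_n$.

*Upper bounds on $\Delta_n$.* The GFD and the posterior under $\pi_{\mathcal M}$ are both products, so their Hellinger affinity is $\mathcal A=\prod_j(1-\mathcal H_j^2/2)$. The factors are independent under $Q$. Proposition 4.2 gives $\mathbb E\mathcal A\ge e^{-C\zeta^2}$ for $n\ge n_0$. From $\mathrm{TV}\le(1-\mathcal A^2)^{1/2}$ and Jensen's inequality,
$$\Delta_n\le\mathbb E\,\mathrm{TV}\le(1-e^{-2C\zeta^2})^{1/2}.$$
This proves the right side of (5.1) and the left side of (5.2).

*Reduction for an arbitrary prior.* Assume $\zeta>0$. Let $\Pi$ be any prior, and let $a$ be a finite Borel density of its absolutely continuous part. The absolutely continuous part of the posterior has density
$$\rho(S,A)=a(A)b(S)/J(S,A)\tag{8.9}$$
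with respect to the GFD. Here $b$ is the ratio of the normalizing constants, and $b=0$ when the posterior is undefined. The average distance for $\Pi$ in (4.1) is $\mathcal R=\mathbb E_Q(1-\rho)_+$. Since $\mathbb E_Q\rho\le1$, we have $\mathbb E_Q|\rho-1|\le2\mathcal R$.

Put $\Lambda=\log a(A)+\log b(S)-\log J(S,A)$, replacing any $\log0$ by $0$. Then $\Lambda$ is finite and equals $\log\rho$ where $\rho>0$. For $\tau\ge1$,
$$|e^{\mathrm i\tau\Lambda}-1|\le4\tau|\rho-1|.\tag{8.10}$$
Indeed, this is trivial if $|\rho-1|\ge1/2$, and otherwise $|\log\rho|\le2|\rho-1|$.

Choose the entry of the list that contributes most to $\zeta^2$, and suppose it is used by $k'$ blocks. Take $\alpha,\eta,N$ for this entry from Proposition 4.3, and put $\epsilon=\eta/N$. Because the list is finite, $\epsilon\sqrt{k'}\ge c\zeta$.

Write $Q_n=\alpha Q_n'+(1-\alpha)Q_n''$. Each of the $k'$ blocks can be generated by tossing a coin with success probability $\alpha$. On success we draw a cycle and then a uniform edge of it, and on failure we draw from $Q_n''$. Condition on the coins, on the cycles, and on the values of all blocks other than the successful ones. Then $\Lambda$ has the form in Lemma 5.1, with a binomial$(k',\alpha)$ number $k''$ of cycles.

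Let $|\tau|\le\pi/(2\eta)$ and $t\in\{1,2,4,\dots,N/2\}$. Since $\cos x\le e^{-x^2/2}$ on $[-\pi/2,\pi/2]$, the product $\prod_j\cos(t\tau H_j/N)$ is at most $\exp\{-k''(t\tau\epsilon)^2/2\}$. As $t|\tau|\epsilon\le\pi/4$, the expectation of this bound is
$$\{1-\alpha(1-e^{-(t\tau\epsilon)^2/2})\}^{k'}\le e^{-ck'(t\tau\epsilon)^2}.$$
Averaging the two inequalities of the lemma gives
$$|\mathbb E_Qe^{\mathrm i\tau\Lambda}|\le e^{-ck'(\tau\epsilon)^2},\qquad t\,\mathbb E_Q|e^{\mathrm i\tau\Lambda}-1|\ge1-e^{-ck'(t\tau\epsilon)^2}.\tag{8.11}$$

*Left side of (5.1).* The interval $[1,\pi/(2\eta)]$ contains $[1,2]$. As $\tau$ ranges over it and $t$ over the allowed powers of two, $t\tau$ therefore takes every value in $[1,\pi/(4\epsilon)]$. Choose
$$t\tau=\max\{1,\,(2\epsilon\sqrt{k'})^{-1}\}.$$
By (8.10) and (8.11), $8t\tau\mathcal R\ge1-e^{-c/4}$. Hence $\mathcal R\ge c\min(1,\zeta)$.

*Right side of (5.2).* Let $L\ge1$. The function
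$$x\mapsto L\int_{-1/L}^{1/L}(1-L|\tau|)e^{\mathrm i\tau x}d\tau=\Big(\frac{\sin(x/(2L))}{x/(2L)}\Big)^2$$
is nonnegative and exceeds $1/2$ on $[-L,L]$. As in Esseen's concentration inequality, (8.11) then gives
$$Q(|\Lambda|\le L)\le2L\int_{-1/L}^{1/L}|\mathbb E_Qe^{\mathrm i\tau\Lambda}|\,d\tau\le CL/\zeta.$$
Markov's inequality gives $Q(\rho>e^L)\le e^{-L}$. Therefore
$$1-\mathcal R=\mathbb E_Q\min(1,\rho)\le2e^{-L}+CL/\zeta.$$
Take $L=\log(e+\zeta)$. None of the constants depends on $\Pi$, so both bounds pass to the infimum. ∎

### 8.8 Proof of Corollary 5.1

The upper bounds on the distance carry over because the map $A\mapsto AA^T$ cannot increase total variation.

For the lower bounds, note that (2.1) is unchanged when columns of $A$ change sign. So in an identifiable block, outside a null set, $J$ depends on $A$ only through $AA^T$. The same is true in a transitive block, where $J$ is a function of the data times $\pi_{\mathcal M}(A)$. Hence the GFD of $\Sigma$ has density proportional to $Jf$ with respect to the image $\nu$ of Lebesgue measure on $\Theta$, and $\nu$ is finite on compact sets.

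Given a prior for $\Sigma$, let $a$ be the density of its $\nu$-absolutely continuous part. The density ratio of the posterior to the GFD, evaluated at $\Sigma=AA^T$, is $a(AA^T)b(S)/J(S,A)$. This has the form (8.9), and the argument of Section 8.7 applies unchanged. ∎

## References

[1] S. A. Andersson and M. D. Perlman. Lattice models for conditional independence in a multivariate normal distribution. *Ann. Statist.* 21, 1993.

[2] B. C. Arnold, E. Castillo and J. M. Sarabia. Exact and near compatibility of discrete conditional distributions. *Comput. Statist. Data Anal.* 40, 2002.

[3] B. C. Arnold and S. J. Press. Compatible conditional distributions. *J. Amer. Statist. Assoc.* 84, 1989.

[4] J. E. Borgert and J. Hannig. A Bernstein–von Mises theorem for generalized fiducial distributions. arXiv:2401.17961.

[5] I. Dinur and D. Steurer. Analytical approach to parallel repetition. *STOC*, 2014. arXiv:1305.1979.

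[6] U. Feige, G. Kindler and R. O'Donnell. Understanding parallel repetition requires understanding foams. *IEEE Conference on Computational Complexity*, 2007.

[7] D. A. S. Fraser. The fiducial method and invariance. *Biometrika* 48, 1961.

[8] D. A. S. Fraser, N. Reid, E. Marras and G. Y. Yi. Default priors for Bayesian and frequentist inference. *J. R. Stat. Soc. B* 72, 2010.

[9] J. Hannig, H. Iyer, R. C. S. Lai and T. C. M. Lee. Generalized fiducial inference: a review and new results. *J. Amer. Statist. Assoc.* 111, 2016.

[10] G. Kindler and R. O'Donnell. Gaussian noise sensitivity and Fourier tails. *IEEE Conference on Computational Complexity*, 2012.

[11] D. V. Lindley. Fiducial distributions and Bayes' theorem. *J. R. Stat. Soc. B* 20, 1958.

[12] Y. Liu, J. Hannig and A. C. Murph. A geometric perspective on Bayesian and generalized fiducial inference. arXiv:2210.05462.

[13] A. Pal Majumder and J. Hannig. Higher order asymptotics of generalized fiducial distribution. arXiv:1608.07186.

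[14] R. Raz. A counterexample to strong parallel repetition. *SIAM J. Comput.* 40, 2011.

[15] L. Rendsburg, A. Kristiadi, P. Hennig and U. von Luxburg. Discovering inductive bias with Gibbs priors: a diagnostic tool for approximate Bayesian inference. arXiv:2203.03353.

[16] W. J. Shi, J. Hannig, R. C. S. Lai and T. C. M. Lee. Covariance estimation via fiducial inference. arXiv:1708.04929.

[17] D. L. Sonderegger and J. Hannig. Fiducial theory for free-knot splines. In *Contemporary Developments in Statistical Theory*. Springer, 2014.

[18] J. Takeuchi and S. Amari. $\alpha$-parallel prior and its properties. *IEEE Trans. Inform. Theory* 51, 2005.

[19] G. Taraldsen and B. H. Lindqvist. Fiducial and posterior sampling. *Comm. Statist. Theory Methods* 44, 2015.

[20] P. Veronese and E. Melilli. Fiducial, confidence and objective Bayesian posterior distributions for a multidimensional parameter. arXiv:1612.01882.
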